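# The Price of Range Asymmetry for Iterative Methods on Singular Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a least squares problem $\min_x\|b-Ax\|$ whose square matrix $A$ is singular and definite in its range $\mathcal R(A)$. Hayami and Sugihara showed that GCR($k$) then solves every consistent problem, and that it solves every problem if and only if $\mathcal N(A)=\mathcal N(A^\top)$. We study the worst case cost of weakening this equality to a bound $\theta>0$ on the angle between the two null spaces.

We admit all deterministic and randomized methods based on matrix–vector products. The number of products with $A$ is arbitrary, provided that it is independent of the dimension, and only products with $A^\top$ are counted. The error is the norm of the $\mathcal R(A)$ component of the residual, for $\|b\|=1$.

Without $A^\top$, the optimal error is exactly $\sin\theta$, and GMRES attains it in the limit. When $\|I-A\|\le s<1$ on $\mathcal R(A)$, GMRES followed by LSQR is optimal within a factor of four for every number of products with $A^\top$.

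When $A$ is sectorial on its range, with condition bound $\kappa$, the size of the null space matters. For fixed angles, accuracy and nullity, $O(\log\kappa)$ products with $A^\top$ suffice. For unrestricted nullity, a power of $\kappa$ is necessary, even if $A$ is nearly symmetric. Specifically, let the tangent of the sector angle and $\tan^2\theta$ both equal $\delta\le1/256$, and let $\kappa\ge\delta^{-12}$. Then reducing the error to $\frac13\sin\theta$ takes $\kappa^{\Theta(1/\log(1/\delta))}$ products with $A^\top$. The lower bound comes from an explicit example built from two fragmentation processes.

**Key words:** singular systems – least squares problems – GMRES method – GCR($k$) method – LSQR method – range symmetry – lower bounds

**Mathematics Subject Classification:** 65F10, 65F20, 65Y20, 15A09

## 1 Introduction

Consider the least squares problem

$$\min_{x\in\mathbf R^n}\|b-Ax\|,\tag{1.1}$$

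where $A\in\mathbf R^{n\times n}$ is singular and $b$ need not lie in its range. Neumann problems and irreducible Markov chains give such matrices with one-dimensional null spaces. Edge element discretizations give null spaces of large dimension.

Brown and Walker [3] proved that GMRES [16] solves (1.1) for all $b$ and all initial vectors exactly when $A$ is range-symmetric, that is, $\mathcal N(A)=\mathcal N(A^\top)$. Hayami and Sugihara [9] (see also [10]) explained this condition by writing

$$A=\begin{bmatrix}A_{11}&A_{12}\\0&0\end{bmatrix}\tag{1.2}$$

in orthonormal coordinates along $\mathcal R(A)$ and $\mathcal R(A)^\perp$. Range symmetry means $A_{12}=0$. They also proved that GCR($k$) [7] solves all consistent problems if and only if the symmetric part of $A_{11}$ is definite. It solves all problems if and only if, in addition, $A_{12}=0$ [9, Theorems 3.10 and 3.7].

The condition $A_{12}=0$ is destroyed by arbitrarily small perturbations, so one would like to weaken it, if necessary by changing the method. General purpose remedies, such as LSQR [15] and the preconditioned GMRES of [17], use $A^\top$ in every iteration. We ask how many products with $A^\top$ are needed when $A_{11}$ is definite, so that consistent problems need none.

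As for earlier work, Morikuni and Rozložník [11] related the angles between $\mathcal R(A)$ and $\mathcal R(A^\top)$ to the numerical behaviour of GMRES. Lower bounds on the total number of products for linear equations are given by Nemirovsky [12] and, for randomized methods, by Dereziński, Epperly and Meyer [6]. Methods that never use $A^\top$ are treated in [6] for orthogonal matrices, in [4] for normal matrices with spectrum in a sector, in [8] for least squares problems with orthonormal columns, and in [2] for matrix recovery. These lower bounds either count both kinds of product or forbid one kind. They do not bound the number of products with $A^\top$ when products with $A$ are free.

In this paper, we give such bounds, together with methods showing how sharp they are. Let $E_t$ be the optimal worst case error with $t$ products with $A^\top$ and any dimension-independent number of products with $A$. Let $\theta>0$ bound the angle between $\mathcal N(A)$ and $\mathcal N(A^\top)$. For the classes of matrices defined in Section 2.1, we prove the following.

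1. $E_0=\sin\theta$, and GMRES is optimal (Theorem 3.1).
2. If $\|I-A_{11}\|\le s<1$, then $\frac12\rho^t\sin\theta\le E_t\le2\rho^t\sin\theta$, where $\rho=(s+\sigma)/(1+s\sigma)$ and $\sigma=\tan^2(\theta/2)$ (Theorem 3.2).
3. Let $A_{11}$ have sector angle at most $\omega$ and condition bound $\kappa\ge(1+\sin\omega)/(1-\sin\omega)$. If the rank of $A_{12}$ is bounded, then $E_t^{1/t}\to\sin\omega$. For fixed angles and rank bound, $O(\log(\kappa/\varepsilon))$ products with $A^\top$ give the error $\varepsilon$ (Theorem 4.1).
4. Without a bound on the rank, a power of $\kappa$ is needed. For $\tan\omega=\tan^2\theta=\delta\le1/256$ and $\kappa\ge\delta^{-12}$, we determine the exponent up to an absolute constant factor (Theorem 4.2).

The last statement is our main result. By contrast, logarithmically many products suffice if $\theta=0$, if $\omega=0$, or if the nullity is bounded.

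Section 2 sets up the framework. Section 3 treats GMRES and LSQR, and Section 4 treats sectorial systems. Section 5 constructs the examples for the lower bounds of Section 4.

All computations are in exact arithmetic. We use the following notation.

- $\|\cdot\|$: the Euclidean norm and the induced matrix norm.
- $\mathcal R(X)$, $\mathcal N(X)$: the range and the null space of $X$.
- $M(X)=(X+X^\top)/2$: the symmetric part of $X$.
- $X\succeq Y$: $X-Y$ is symmetric positive semidefinite.
- $\langle v_1,\dots,v_j\rangle$: the span of $v_1,\dots,v_j$.
- $e_j$: a coordinate vector.

## 2 A geometrical framework for arbitrary methods

### 2.1 Matrices and methods

As in [9], write $v=(v^1,v^2)$ in the coordinates of (1.2). The residual $r=b-Ax$ satisfies

$$\|r\|^2=\|r^1\|^2+\|b^2\|^2.\tag{2.1}$$

We call $\|r^1\|$ the *error* of $x$. It vanishes exactly at the least squares solutions.

Assume that $M(A_{11})$ is positive definite, changing the sign of $A$ in the negative definite case. Put

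$$T=A_{11},\quad C=T^{-1}A_{12},\quad G=I+CC^\top,\quad M=M(T),\quad\Sigma=M^{-1/2}(T-M)M^{-1/2}.$$

Then $\mathcal N(A)=\{(-Cz,z)\}$ and $\mathcal N(A^\top)=\{(0,z)\}$. Hence $\|C\|$ is the tangent of the largest principal angle between these spaces. The matrix $\Sigma$ is skew-symmetric, and $\|\Sigma\|\le\tan\omega$ means that the numerical range of $T$ lies in the sector $|\arg z|\le\omega$.

Let $0<s<1$, $\kappa>1$, $0<\omega,\theta<\pi/2$ and $p\in\{1,2,\dots,\infty\}$. We consider two classes, each containing matrices of arbitrarily large order:

$$\mathcal D(s,\theta)=\{A:\ \|I-T\|\le s,\ \|C\|\le\tan\theta\},$$

$$\mathcal S_p(\kappa,\omega,\theta)=\{A:\ M\succeq I,\ \|T\|\le\kappa,\ \|\Sigma\|\le\tan\omega,\ \|C\|\le\tan\theta,\ \operatorname{rank}A_{12}\le p\}.$$

Every matrix that is definite in its range belongs, after scaling, to a class of either kind. Note that $\operatorname{rank}A_{12}\le\dim\mathcal N(A)$. Below, $\mathcal C$ denotes any one of these classes.

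A *method* is given $b$ and the parameters of the class. It computes at most $N$ products $Av$ or $A^\top v$ and returns a vector $x$. The arguments $v$ and the output may be arbitrary measurable functions of the earlier results and of random choices. The number $N$ is arbitrary but independent of $n$. Some restriction of this kind is necessary, since $n$ products reveal $A$.

Define

$$E_t(\mathcal C)=\inf\ \sup_{A\in\mathcal C,\ \|b\|=1}\mathbb E\,\|r^1\|,$$

where the infimum is over all $N$ and all methods with at most $t$ products with $A^\top$. All our upper bounds use deterministic methods.

### 2.2 Operations that need only products with $A$

Let $\Pi(u,z)=(u+Cz,0)$ be the projector onto $\mathcal R(A)$ along $\mathcal N(A)$. Its norm is at most $\sec\theta$. We identify $(u,0)$ with $u$. Since $A^\top v=(T^\top v^1,C^\top T^\top v^1)$, we have

$$\Pi A^\top v=GT^\top v^1.\tag{2.2}$$

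For each class there are $\alpha>0$ and $\beta<1$ with $\|I-\alpha T\|\le\beta$. For $\mathcal D$ take $\alpha=1$ and $\beta=s$. For $\mathcal S_p$ take $\alpha=\kappa^{-2}$ and $\beta=(1-\kappa^{-2})^{1/2}$. Moreover,

$$(I-\alpha A)^k=I-\Pi+(I-\alpha T)^k\Pi.\tag{2.3}$$

**Lemma 2.1** *Let $x_1,\dots,x_k$ be obtained from $b$ by a fixed finite sequence of linear combinations and applications of $A$, $A^\top$, $\Pi$ and $(T+\mu I)^{-1}\Pi$ with $\mu\ge0$. Suppose that $A^\top$ is applied $t$ times. Suppose also that, for all $A\in\mathcal C$ and $\|b\|=1$, some combination of the $x_i$ with uniformly bounded coefficients has error at most $\varepsilon$. Then $E_t(\mathcal C)\le\varepsilon$.*

*Proof.* By (2.3), $\Pi$ is a limit of polynomials in $A$, uniformly on $\mathcal C$. So is $(T+\mu I)^{-1}\Pi$, by the Neumann series in $(I-\alpha T)/(1+\alpha\mu)$. Replace these operators by polynomials, and minimize $\|b-Ax\|$ over the span of the resulting vectors. By (2.1), this also minimizes the error. The worst case error exceeds $\varepsilon$ by as little as we wish. $\square$

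### 2.3 Nested subspaces give lower bounds

**Lemma 2.2** *Let $A_0\in\mathcal C$ have order $n_0$, let $P_0$ be the orthogonal projector onto its range, and let $\|b_0\|=1$. Suppose that subspaces $\mathcal W_0\subset\mathcal W_1\subset\cdots$ satisfy*

$$b_0\in\mathcal W_0,\qquad A_0\mathcal W_j\subset\mathcal W_j,\qquad A_0^\top\mathcal W_j\subset\mathcal W_{j+1}.$$

*Then*

$$E_t(\mathcal C)\ge d_t:=\min_{v\in\mathcal W_t}\|P_0(b_0-A_0v)\|.$$

*A deterministic method with at most $N$ products, at most $t$ of them with $A^\top$, has error at least $d_t$ on some problem of order $n_0+N+1$.*

The proof uses the resisting oracle of [12, 13] and, for randomized methods, a random rotation as in [5, 6]. We add a padding block that prevents the method from isolating $A_0$ by exact cancellation.

*Proof.* The class is invariant under orthogonal similarity. It also contains $\hat A=A_0\oplus A_1$ whenever $\|A_1-cI\|$ is small enough, whatever the order of $A_1$. Here $c=1$ for $\mathcal D$ and $c=(1+\kappa)/2$ for $\mathcal S_p$. The matrix $A_1$ and vectors $g_1,\dots,g_{N+1}$ are chosen below.

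We construct an orthogonal matrix $U$ while the method runs, so that the method sees $A=U^\top\hat AU$ and $b=U^\top(b_0,0)$. Regard the output $x$ as the argument of one last product with $A$.

Let $\mathcal E$ be the span of $b$ and of the arguments and results so far. At each moment, $U$ is defined as an isometry on $\mathcal E$ only. Start with a unit vector $b$ and $Ub=(b_0,0)$. Answer the $i$-th product, with argument $v$, as follows.

(a) If $v\notin\mathcal E$, let $U$ map the normalized projection of $v$ onto $\mathcal E^\perp$ to the normalized projection of $g_i$ onto $(U\mathcal E)^\perp$. Enlarge $\mathcal E$.

(b) Let $y=\hat AUv$ or $y=\hat A^\top Uv$, as requested. If $y\notin U\mathcal E$, choose a unit vector of $\mathcal E^\perp$, map it to the normalized projection of $y$ onto $(U\mathcal E)^\perp$, and enlarge $\mathcal E$. Return $U^{-1}y$.

At the end, extend $U$ to an orthogonal matrix.

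Let $\mathcal G_i$ be spanned by the vectors $w(\hat A,\hat A^\top)g_l$, where $l\le i$ and $w$ is a word of length at most $i$. By induction, after $i$ products of which $j$ are with $A^\top$, we have $U\mathcal E\subset(\mathcal W_j\oplus0)+\mathcal G_i$. Hence

$$UAx=(A_0v,0)+(u_0,u_1)\quad\text{with } v\in\mathcal W_t,\ (u_0,u_1)\in\mathcal G_{N+1}.$$

As $A_1$ is nonsingular,

$$\|r^1\|^2=\|P_0(b_0-A_0v)-P_0u_0\|^2+\|u_1\|^2.\tag{2.4}$$

**(Case 1)** The method is deterministic.

Take $A_1=cI_{N+1}$ and $g_i=(0,e_i)$. Then $g_i\perp U\mathcal E$ in (a), and $u_0=0$. So (2.4) gives $\|r^1\|\ge d_t$.

**(Case 2)** The method is randomized.

Take independent standard Gaussian vectors $g_i$. Choose $b$, the unit vectors in (b) and the final extension uniformly at random. A Haar distributed orthogonal matrix, conditioned on its restriction to a subspace, is Haar distributed between the orthogonal complements. Thus the construction reveals, step by step, a Haar matrix $U$ that is independent of the random choices of the method.

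To define $A_1$, take orthonormal vectors $e_w$ indexed by the words of length at most $N+1$ in two letters. Let $X$ and $Y$ prefix the first and the second letter, respectively, and let them give zero if the word becomes too long. Put $B=cI+\epsilon(X+Y^\top)$ with a small $\epsilon>0$. Then

$$w(B,B^\top)e_\emptyset=\epsilon^{|w|}e_w+(\text{terms indexed by shorter words}).$$

So the matrices $w(B,B^\top)$ with $|w|\le N+1$ are linearly independent. Let $A_1$ be the direct sum of $D$ copies of $B$.

Consider the spanning vectors of $\mathcal G_{N+1}$. The joint distribution of their first components does not depend on $D$. The Gram matrix of their second components, divided by $D$, converges in probability by the law of large numbers. The limit has the entries

$$\delta_{ll'}\operatorname{tr}\big(w(B,B^\top)^\top w'(B,B^\top)\big),$$

and is therefore positive definite.

Hence, for every $\eta>0$, with probability tending to one as $D\to\infty$, all vectors of $\mathcal G_{N+1}$ satisfy $\|u_0\|\le\eta\|u_1\|$. On this event, (2.4) gives $d_t\le(1+\eta)\|r^1\|$. Some fixed $U$ gives at least the average expected error. Letting $D\to\infty$ and then $\eta\to0$ proves the lemma. $\square$

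### 2.4 Singular matrices built from two nonsingular ones

Given subspaces $0=\mathcal K_0\subset\mathcal K_1\subset\cdots$, call a matrix $X$ *block bidiagonal* if $X\mathcal K_j\subset\mathcal K_j$ and $X^\top\mathcal K_j\subset\mathcal K_{j+1}$ for all $j$.

**Lemma 2.3** *Let $K$ and $L$ be nonsingular and block bidiagonal, and let $y\ne0$ satisfy $L^\top y\in\mathcal K_1$. Put $T=LKL^{-1}$ and $F=LK^{-1}$. Suppose that $FF^\top-I$ is positive definite, and let $C=(FF^\top-I)^{1/2}$. If*

$$A=\begin{bmatrix}T&TC\\0&0\end{bmatrix}\in\mathcal C,$$

*then*

$$E_t(\mathcal C)\ge\frac{\operatorname{dist}(y,\mathcal K_t)}{\sqrt{\|y\|^2+\|C^{-1}y\|^2}}.$$

*Proof.* We have $TF=FK=L$ and $G=FF^\top$. Define $\Phi v=(F^{-\top}v,\,C^\top F^{-\top}v)$ and $b=(y,-C^{-1}y)$. Then

$$Ab=0,\qquad A(u,0)=(Tu,0),\qquad A\Phi v=(TGF^{-\top}v,0)=(Lv,0),$$

$$A^\top(u,z)=\Phi L^\top u,\qquad A^\top\Phi v=\Phi L^\top F^{-\top}v=\Phi K^\top v.$$

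The matrix $T$ preserves each $\mathcal K_j$. Hence the subspaces

$$\mathcal W_j=\langle b\rangle+(\mathcal K_j\oplus0)+\Phi\mathcal K_j$$

satisfy $A\mathcal W_j\subset\mathcal K_j\oplus0$ and $A^\top\mathcal W_j\subset\Phi\mathcal K_{j+1}$. For $x\in\mathcal W_t$ we get $r^1\in y+\mathcal K_t$. Now apply Lemma 2.2 to $b/\|b\|$. $\square$

**Remark** The map $\Phi$ is an isometry onto $\mathcal R(A^\top)$. Thus $L$ represents $A$ as a map from $\mathcal R(A^\top)$ to $\mathcal R(A)$, and $K^\top$ represents $A^\top$ on its own range.

## 3 Optimality of GMRES and LSQR on singular systems

### 3.1 Methods that do not use $A^\top$

**Theorem 3.1** *For each class $\mathcal C$ of Section 2.1, $E_0(\mathcal C)=\sin\theta$. The worst case error of $k$ steps of GMRES with $x_0=0$ tends to this value as $k\to\infty$.*

*Proof.* GMRES minimizes $\|r\|$, and hence $\|r^1\|$, over the Krylov subspace. If this subspace becomes invariant earlier, we keep a minimizer over it. Compare the GMRES residual with $b$ and with $(I-\alpha A)^kb$. Since $(I-\Pi)b=(-Cb^2,b^2)$, equation (2.3) gives, for $\|b\|=1$,

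$$\|r_k^1\|\le\min\{\|b^1\|,\ \|b^2\|\tan\theta\}+\beta^k\sec\theta\le\sin\theta+\beta^k\sec\theta.$$

For the lower bound, take $c$ as in the proof of Lemma 2.2, and let

$$A_0=c\begin{bmatrix}1&\tan\theta\\0&0\end{bmatrix},\qquad b_0=(\sin\theta,-\cos\theta).$$

Put $\mathcal W_0=\langle b_0\rangle$ and $\mathcal W_j=\mathbf R^2$ for $j\ge1$. Then $A_0b_0=0$, so $d_0=\sin\theta$. $\square$

**Remark** In particular, no deterministic method can guarantee a smaller error on the problems of order $n$ with $n-3$ products with $A$.

### 3.2 Methods with $t$ products with $A^\top$

**Theorem 3.2** *Let $\sigma=\tan^2(\theta/2)$ and $\rho=(s+\sigma)/(1+s\sigma)$. For all $t\ge0$,*

$$\rho^t\sin(\theta/2)\le E_t(\mathcal D(s,\theta))\le2\rho^t\sin\theta.$$

*The upper bound is achieved, as $k\to\infty$, by $k$ steps of GMRES followed by $t$ steps of LSQR.*

*Proof.* Starting from a residual $r$, LSQR uses $t$ products with $A^\top$ to minimize $\|q(AA^\top)r\|$ over polynomials of degree at most $t$ with $q(0)=1$. Here $AA^\top=TGT^\top\oplus0$, and the spectrum of $TGT^\top$ lies in $[(1-s)^2,(1+s)^2\sec^2\theta]$. Since $\sec\theta=(1+\sigma)/(1-\sigma)$, we have

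$$\frac{1+s}{1-s}\sec\theta=\frac{1+\rho}{1-\rho}.$$

So the Chebyshev polynomial of this interval multiplies $\|r^1\|$ by at most $2\rho^t$. With Theorem 3.1, this gives the upper bound.

For the lower bound, let $J$ be the shift of order $m$, with $Je_1=0$ and $Je_{j+1}=e_j$. Put $\mathcal K_j=\langle e_1,\dots,e_{\min(j,m)}\rangle$ and

$$K=I-sJ,\qquad L=\frac{1+s\sigma}{1-\sigma}(I-\rho J),\qquad y=(1,\rho,\dots,\rho^{m-1})^\top.$$

Then $K$ and $L$ are block bidiagonal, $L^\top y\in\mathcal K_1$, and $T=K$. Further,

$$F=\frac{I-\sigma W}{1-\sigma},\qquad W=(J-sI)(I-sJ)^{-1}.$$

We have $\|W\|\le1$, because

$$\|(I-sJ)v\|^2-\|(J-sI)v\|^2=(1-s^2)(\|v\|^2-\|Jv\|^2)\ge0.$$

Therefore $\|F\|\le\sec\theta$, and

$$(1-\sigma)^2(FF^\top-I)=\sigma(I-W)(I-W)^\top+\sigma(1-\sigma)(I-WW^\top)\succeq\sigma(I-W)(I-W)^\top.\tag{3.1}$$

The matrix $I-W$ is nonsingular. Its inverse is $\varphi(J)$, where

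$$\varphi(z)=\frac{1-sz}{(1+s)(1-z)}.$$

Thus Lemma 2.3 applies, and its matrix belongs to $\mathcal D(s,\theta)$.

The Taylor coefficients of $\varphi$ are nonnegative, and $0\le Jy\le\rho y$ entrywise. Hence $\|\varphi(J)y\|\le\varphi(\rho)\|y\|=\|y\|/(1-\sigma)$. By (3.1), $\|C^{-1}y\|^2\le\|y\|^2/\sigma$.

Finally, $(1+1/\sigma)^{-1/2}=\sin(\theta/2)$, and $\operatorname{dist}(y,\mathcal K_t)/\|y\|\to\rho^t$ as $m\to\infty$. $\square$

**Remark** The two bounds differ by less than a factor of four. For consistent problems in this class, each step of GCR($k$) multiplies the residual norm by at most $s$. Since $\rho>s$, the worst case rate per product with $A^\top$ is slower than this, however small $\theta$ is.

## 4 Sectorial singular systems

For ill-conditioned matrices, $s$ is close to one and LSQR is slow. If $T$ is sectorial, one may hope to do better by using $T^{-1}$, which is free, as a preconditioner for $T^\top$. How well this works depends on the rank of $A_{12}$.

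### 4.1 Convergence theorem for bounded rank of $A_{12}$

**Theorem 4.1** *Let $p<\infty$, $s=\sin\omega$ and $\kappa\ge(1+s)/(1-s)$. For $t\ge0$, put $h=(1-s)/(t+2)$. Then*

$$\frac{\sin\theta}{7}\,s^t\le E_t(\mathcal S_p(\kappa,\omega,\theta))\le\frac{6\sqrt\kappa}{h^2}\left(1+\frac{2\kappa\tan^2\theta}{sh^2}\right)^ps^t.$$

*In particular, $E_t^{1/t}\to\sin\omega$. For fixed $p,\omega,\theta$, the error $\varepsilon\in(0,1/2)$ is reached with $O(\log(\kappa/\varepsilon))$ products with $A^\top$.*

The lower bound is proved in Section 5.1. For the upper bound we remove the poles of a resolvent by a determinant, a device used by Nevanlinna [14].

*Proof of the upper bound.* Let $B=T^{-1}GT^\top$. By (2.2), the vectors $x_j=T^{-1}B^jb^1$, $1\le j\le t$, cost $t$ products with $A^\top$. Their combinations give $r^1=q(B)b^1$ for every polynomial $q$ of degree at most $t$ with $q(0)=1$.

Write $B=U+V$, where $U=T^{-1}T^\top$ and $V=T^{-1}CC^\top T^\top$. We use the norm $\|v\|_M=\|M^{1/2}v\|$. Since $\|M^{1/2}T^{-1}\|\le1$ and $\|T^\top M^{-1/2}\|\le\kappa$, we have $\|V\|_M\le\kappa\tan^2\theta$. Also, $\operatorname{rank}V\le p$.

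The matrix $M^{1/2}UM^{-1/2}=(I+\Sigma)^{-1}(I-\Sigma)$ is orthogonal. Its eigenvalues are $e^{2i\phi}$ with $|\phi|\le\omega$. Define

$$D(z,X)=(1-z)I+z(1-s^2z)X.$$

If $\sin\phi=s\cos\psi$ with $\psi$ real, then

$$D(z,e^{2i\phi})=(1+isze^{i(\phi+\psi)})(1+isze^{i(\phi-\psi)}).$$

Hence $\|D(z,U)^{-1}\|_M\le(1-s|z|)^{-2}$ for $|z|<1/s$.

In this disk, put

$$Y(z)=D(z,U)^{-1}D(z,B)=I+z(1-s^2z)D(z,U)^{-1}V,$$

and let $f(z)=\det Y(z)=\sum_jf_jz^j$. Then $f(1)=\det(U^{-1}B)=\det G\ge1$. Near $z=0$,

$$f(z)D(z,B)^{-1}=\operatorname{adj}(Y(z))\,D(z,U)^{-1},\tag{4.1}$$

and the right hand side is analytic in the whole disk.

Let $R=(1-h)/s$. Then $R-1\ge h$ and $R^{-t}\le3s^t$. On the circle $|z|=R$,

$$\|Y\|_M\le\Gamma:=1+\frac{2\kappa\tan^2\theta}{sh^2}.$$

Since $Y-I$ has rank at most $p$, at most $p$ singular values of $M^{1/2}YM^{-1/2}$ exceed one. Thus $|f|\le\Gamma^p$ and $\|\operatorname{adj}Y\|_M\le\Gamma^p$ on this circle.

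Let $q_t(\xi)$ be the coefficient of $z^t$ in $f(z)/D(z,\xi)$. It is a real polynomial of degree at most $t$. Its coefficients are bounded uniformly on the class, because $|f_j|\le\Gamma^pR^{-j}$.

Put $\varepsilon_t=3\Gamma^ph^{-2}s^t$. Cauchy's estimates for (4.1) and for $f$ give

$$\|q_t(B)\|_M\le\varepsilon_t,\qquad q_t(0)=\sum_{j\le t}f_j\ge1-\frac{\Gamma^pR^{-t}}{R-1}\ge1-\varepsilon_t.$$

If $\varepsilon_t\le1/2$, then $q=q_t/q_t(0)$ satisfies $\|q(B)\|\le2\sqrt\kappa\,\varepsilon_t$, and Lemma 2.1 applies. Otherwise the asserted bound exceeds one, and $x=0$ satisfies it. $\square$

**Remark** If $T$ is symmetric, then $B=T^{-1}GT$. The Chebyshev polynomial of $[1,\sec^2\theta]$ then gives the error $2\kappa\tan^{2t}(\theta/2)$, whatever the rank of $A_{12}$. So the dependence on $\kappa$ is logarithmic in this case as well.

### 4.2 Convergence theorem for arbitrary rank of $A_{12}$

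**Theorem 4.2** *Let $0<\delta\le1/256$, $\tan\omega=\tan^2\theta=\delta$, $\kappa\ge\delta^{-12}$ and $0<\varepsilon<1/2$. Put*

$$\gamma=\frac1{\log_2(1/\delta)},\qquad\lambda=\left\lceil\frac{\log(1/\varepsilon)}{\log(1/\delta)}\right\rceil.$$

*Let $t_*$ be the least $t$ with $E_t(\mathcal S_\infty(\kappa,\omega,\theta))\le\varepsilon\sin\theta$. Then*

$$\frac{\lambda}{12}\,\kappa^{\gamma/12}\le t_*\le\lambda\,\kappa^{5\gamma}.$$

**Remark** The classes increase with $\omega$ and $\theta$. Hence, for all positive $\omega$ and $\theta$, a sufficiently small fixed error on $\mathcal S_\infty(\kappa,\omega,\theta)$ requires a positive power of $\kappa$ products with $A^\top$.

Write $\kappa=\delta^{-\nu}$, so that $\nu\ge12$ and $\kappa^\gamma=2^\nu$. The lower bound is proved in Section 5.2. The upper bound uses a recursion over shifts, organized like the W-cycle of multilevel preconditioning [1].

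*Proof of the upper bound.* Let $H=GT^\top$. By (2.2), an application of $H$ costs one product with $A^\top$. We have $\|H\|\le2\kappa$ and $\|H^{-1}\|\le1$. We first show that

$$\mu\,\|(H+\mu I)^{-1}-(T+\mu I)^{-1}\|\le2\delta\qquad(\mu>0).\tag{4.2}$$

The identity $\|(T+\mu I)v\|^2=\|(T-\mu I)v\|^2+4\mu(v,Mv)$ gives $\|M^{1/2}(T+\mu I)^{-1}\|^2\le1/(4\mu)$. Since $T-T^\top=2M^{1/2}\Sigma M^{1/2}$, the resolvent identity yields

$$\mu\,\|(T^\top+\mu I)^{-1}-(T+\mu I)^{-1}\|\le\delta/2.$$

Next, $H+\mu I=(I+Z)(T^\top+\mu I)$, where $Z=CC^\top T^\top(T^\top+\mu I)^{-1}$ has norm at most $\delta$. Hence

$$\mu\,\|(H+\mu I)^{-1}-(T^\top+\mu I)^{-1}\|\le\delta/(1-\delta),$$

and (4.2) follows.

Call a linear operator $X$ a *solver for $\mu$* if $\|I-(H+\mu I)X\|\le\delta$. Put

$$k=\frac1{4\sqrt\delta}\ge\delta^{-1/4},\qquad j=\lceil4\nu\rceil+5,\qquad\mu_i=k^{j-i}-1\quad(0\le i\le j).$$

Then $\mu_0\ge2\kappa/\delta$. So $I/\mu_0$ is a solver for $\mu_0$, and it costs nothing.

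Suppose that $X$ is a solver for $\mu=\mu_i$, where $i<j$. Let $\mu'=\mu_{i+1}$ and $W=(T+\mu I)(T+\mu'I)^{-1}$. From $M\succeq I$ we get

$$\|W\|\le1+\frac{\mu-\mu'}{1+\mu'}=k,\qquad\|W^{-1}\|\le1.$$

By (4.2), $\|(H+\mu'I)(H+\mu I)^{-1}-W^{-1}\|\le2\delta$. Therefore

$$\|(H+\mu'I)X-W^{-1}\|\le2\delta+(1+2\delta)\delta\le4\delta.$$

Thus $Y=XW$ satisfies $\|I-(H+\mu'I)Y\|\le4k\delta=\sqrt\delta$. Define

$$X'=2Y-Y(H+\mu'I)Y.$$

Then $I-(H+\mu'I)X'=(I-(H+\mu'I)Y)^2$, so $X'$ is a solver for $\mu'$. It needs two applications of $X$ and one of $H$.

After $j$ steps we have a solver $X$ for $\mu_j=0$, which costs $2^j-1$ products with $A^\top$. Starting from $x=0$, iterate

$$x\leftarrow x+T^{-1}X\,\Pi A^\top(b-Ax).$$

Each iteration costs $2^j$ such products and multiplies $r^1$ by $I-XH=H^{-1}(I-HX)H$. After $l=\lambda+\lceil\nu\rceil+2$ iterations, the error is at most

$$2\kappa\delta^l\le\delta^{\lambda+1}\le\varepsilon\sin\theta.$$

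By Lemma 2.1 and $\nu\ge12$,

$$t_*\le(\lambda+\nu+3)2^{4\nu+6}\le\lambda2^{5\nu}.\qquad\square$$

## 5 Examples

### 5.1 A bidiagonal matrix with a one-dimensional null space

*Proof of the lower bound in Theorem 4.1.* Let $\alpha=\frac16\sin\theta$, $a=\alpha\sqrt{1-s^2}$ and $m>t$. Define $y\in\mathbf R^{m+1}$ and weights $w_j$ by

$$y_0=1,\qquad y_j=as^{j-1}(1+s^{j-1}),\qquad w_j=y_j/y_{j-1}\qquad(1\le j\le m).$$

Let $Ae_0=0$ and $Ae_j=e_j-w_je_{j-1}$. Then $\mathcal N(A)=\langle e_0\rangle$ and $\mathcal R(A)=\langle y\rangle^\perp$. Since $\sum_{j\ge1}y_j^2\le4\alpha^2$, the angle between $e_0$ and $y$ is at most $\theta$.

We claim that $\|I-T\|\le s$. Let $v\perp y$, and put $\xi=v_0+y_1v_1=-\sum_{j\ge2}y_jv_j$. Then

$$(I-A)v=\xi e_0+\sum_{j\ge2}w_jv_je_{j-1},\qquad v_0^2+v_1^2\ge\frac{\xi^2}{1+4a^2}.$$

Consequently,

$$s^2\|v\|^2-\|(I-A)v\|^2\ge\sum_{j\ge2}(s^2-w_j^2)v_j^2-(1-s^2+4a^2)\xi^2.\tag{5.1}$$

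For $j\ge2$ we have $s^2-w_j^2\ge s(s-w_j)\ge s^j(1-s)/2$ and $y_j^2\le4a^2s^{2j-2}$. Hence

$$(1-s^2+4a^2)\sum_{j\ge2}\frac{y_j^2}{s^2-w_j^2}\le8\alpha^2(1+4\alpha^2)(1+s)^2\le\frac{80}{81}.$$

By the Cauchy–Schwarz inequality, the right hand side of (5.1) is nonnegative. This proves the claim.

The numerical range of $T$ therefore lies in the disk $|z-1|\le\sin\omega$, and hence in the sector $|\arg z|\le\omega$. Thus $A/(1-s)\in\mathcal S_1(\kappa,\omega,\theta)$.

Apply Lemma 2.2 with $b_0=e_0$ and $\mathcal W_j=\langle e_0,\dots,e_{\min(j,m)}\rangle$. For $x\in\mathcal W_t$, the residual lies in $\mathcal W_t$ and satisfies $(r,y)=1$. So

$$\|r^1\|^2\ge\frac1{\sum_{j\le t}y_j^2}-\frac1{\|y\|^2}\ge\frac{\sum_{j>t}y_j^2}{\|y\|^4}\ge\left(\frac9{10}\right)^2\alpha^2(s^{2t}-s^{2m}).$$

Letting $m\to\infty$ gives $E_t\ge0.15\,s^t\sin\theta$. $\square$

### 5.2 Two fragmentation processes

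We now prove the lower bound in Theorem 4.2 by means of Lemma 2.3. We need block bidiagonal matrices $K$ and $L$ with three properties:

- $LK^{-1}$ is close to $I$.
- $LKL^{-1}$ has a small sector angle.
- The vector $y$ stays far from $\mathcal K_t$ until $t$ is exponential in the number of scales of $K$.

Up to sign and a killing term, $K$ and $L$ will be the generators of two Markov chains in which pieces break into halves. In the first chain, a piece of any size may break. In the second, only a smallest piece may break.

#### 5.2.1 Construction

Fix an integer $q\ge1$, and put

$$\eta=\delta/100,\qquad\mu=\eta^6,\qquad m=\lfloor\nu/12\rfloor\ge1,\qquad t_0=q2^{m-1}.$$

Since $100/\delta\le\delta^{-2}/2$, we have $2\mu^{-m}\le\delta^{-12m}\le\kappa$.

A *state* is a vector $a=(a_0,\dots,a_{m-1})$ of nonnegative integers whose *mass* $\sum_i2^ia_i$ is at most $t_0$. It describes a collection with $a_i$ pieces of size $2^i$. Let $\#a=\sum_ia_i$. The *level* $\ell(a)$ is the least $i$ with $a_i>0$, and $\ell(0)=m$.

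If $a_i>0$ and $i\ge1$, let $a^{(i)}$ arise from $a$ by breaking one piece of size $2^i$ into two halves. If $a_0>0$, let $a^{(0)}$ arise by deleting one piece of size one. For $a\ne0$, let $a^-$ arise by deleting one smallest piece.

We work with real functions on the states. All norms and transposes refer to the inner product

$$(f,g)=\sum_aw(a)^2f(a)g(a),\qquad w(a)=\eta^{\#a-\ell(a)}.$$

Let $P_i$ be the orthogonal projector onto the functions supported on level $i$. For $i<m$, put

$$(\Delta_if)(a)=\begin{cases}f(a)-f(a^{(i)})&\text{if }a_i>0,\\0&\text{otherwise,}\end{cases}$$

and let $\Delta_m=I$. Define

$$K=\sum_{i=0}^m\mu^i\Delta_i,\qquad L=\sum_{i=0}^m\mu^iP_i\Delta_i,\qquad\Lambda=\sum_{i=0}^m\mu^iP_i.$$

Let $\mathcal K_j$ consist of the functions that vanish on all states of mass at most $t_0-j$. Passing from $a$ to $a^{(i)}$ lowers the mass by zero or one. Hence $K$ and $L$ map $\mathcal K_j$ into $\mathcal K_j$ and $\mathcal K_{j+1}^\perp$ into $\mathcal K_j^\perp$. So they are block bidiagonal.

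#### 5.2.2 The example is nearly symmetric

The constant in the next lemma is independent of $m$ and $q$.

**Lemma 5.1** *$K$ and $L$ are nonsingular, and*

$$\|LK^{-1}-I\|\le13\eta,\qquad\|\Lambda^{-1/2}LKL^{-1}\Lambda^{-1/2}-I\|\le13\eta.$$

*Proof.* We first bound the elementary operators. The map $a\mapsto a^{(i)}$ is injective. It raises $\#a$ by at most one and lowers $\ell(a)$ by at most one. Hence $w(a)\le\eta^{-2}w(a^{(i)})$, and

$$\|\Delta_i\|\le1+\eta^{-2}.$$

Define $(Zf)(a)=f(a^-)$ for $a\ne0$, and $(Zf)(0)=0$. The states $a'$ with $(a')^-=a$ arise from $a$ by adding one piece of a size $2^i$ with $i\le\ell(a)$. For such a state, $w(a')/w(a)=\eta^{1+\ell(a)-i}$. Therefore

$$\|Z\|\le(\eta^2+\eta^4+\cdots)^{1/2}\le1.1\,\eta.$$

Put $R=I-Z$. Then

$$\|R\|\,\|R^{-1}\|\sum_{l\ge i}\mu^l\|\Delta_l\|\le2\eta^{-2}\mu^i,\qquad\|R^{-1}\|\,\|\Delta_i\|\le2\eta^{-2}.\tag{5.2}$$

Next, we bring $K$ and $L$ to triangular form. Let $\mathcal F_i$ consist of the functions that depend only on $a_i,\dots,a_{m-1}$, so that $\mathcal F_m$ consists of the constants. Let $\mathcal V_i$ consist of the functions supported on levels at least $i$.

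A function $f$ lies in $\mathcal F_i$ exactly when $f(a)=f(a^-)$ for all $a$ with $\ell(a)<i$. Thus $R\mathcal F_i=\mathcal V_i$. For $f\in\mathcal F_i$, we have $\Delta_lf=0$ if $l<i$, and $\Delta_lf\in\mathcal F_i$ if $l\ge i$. Hence $K\mathcal F_i\subset\mathcal F_i$ and $L\mathcal F_i\subset\mathcal V_i$. It follows that

$$\tilde K=RKR^{-1},\qquad\tilde L=LR^{-1}$$

preserve every $\mathcal V_i$. So, for $X\in\{\tilde K,\tilde L\}$, the blocks $X_{ij}=P_iXP_j$ vanish when $i<j$.

If $\ell(a)=i$, then $(Rg)(a)$ involves $g$ only on levels at least $i$. For $l<i$, the function $\Delta_lf$ vanishes on those levels. Thus $P_iR\Delta_l=0$ for $l<i$. Also, $P_iL=\mu^iP_i\Delta_i$. By (5.2), both choices of $X$ satisfy

$$\|X_{ij}\|\le2\eta^{-2}\mu^i.\tag{5.3}$$

Now consider the diagonal blocks. Let $g=P_ig$ and $f=R^{-1}g\in\mathcal F_i$. On level $i<m$ we have $f(a^{(i)})=f(a^-)$, and on level $m$ we have $(Rf)(0)=f(0)$. In both cases,

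$$P_i\Delta_if=P_iRf=g.$$

So $\tilde L_{ii}=\mu^iP_i$.

If $\ell(a)=i<m$, then $\ell(a^-)\ge i$, while $\Delta_if$ vanishes on levels above $i$. Therefore $P_iZ\Delta_if=P_iZg$. This also holds for $i=m$, since $P_mZ=0$. We obtain $P_iR\Delta_if=g-P_iZg$. Bounding the terms of $K$ with $l>i$ by (5.2), we get

$$\|\mu^{-i}\tilde K_{ii}-P_i\|\le1.1\,\eta+2\eta^4.\tag{5.4}$$

Finally, we rescale. For $\alpha\ge1/2$, let $X^{[\alpha]}=\Lambda^{\alpha-1}X\Lambda^{-\alpha}$. Its blocks are $\mu^{\alpha(i-j)}\mu^{-i}X_{ij}$. By (5.3), its $d$-th block subdiagonal has norm at most $2\eta^{3d-2}$. Summing over $d\ge1$ and using (5.4) gives

$$\|X^{[\alpha]}-I\|\le4\eta\qquad(X=\tilde K,\tilde L).$$

In particular, $K$ and $L$ are nonsingular. Since $LKL^{-1}=\tilde L\tilde K\tilde L^{-1}$ and $LK^{-1}=\tilde L\tilde K^{-1}R$, we have

$$\Lambda^{-1/2}LKL^{-1}\Lambda^{-1/2}=\tilde L^{[1/2]}\tilde K^{[3/2]}(\tilde L^{[3/2]})^{-1},\qquad LK^{-1}=\tilde L^{[1]}(\tilde K^{[1]})^{-1}R.$$

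Both products differ from $I$ by at most $(1+4\eta)^2/(1-4\eta)-1\le13\eta$. $\square$

Put $\zeta=13\eta=0.13\,\delta$. By multiplying $K$ and $L$ by positive constants, we can scale $T$ and $F$ in Lemma 2.3 independently. Choose

$$T=\frac{\mu^{-m}}{1-\zeta}LKL^{-1},\qquad F=\sqrt{1+\delta}\,\frac{LK^{-1}}{\|LK^{-1}\|}.$$

Lemma 5.1 gives

$$M(T)\succeq\mu^{-m}\Lambda\succeq I,\qquad\|T\|\le2\mu^{-m}\le\kappa,\qquad\|\Sigma\|\le\frac\zeta{1-\zeta}\le\delta,$$

and

$$(1+\delta)I\succeq FF^\top\succeq(1+\delta)(1-4\zeta)I\succeq(1+0.4\,\delta)I.\tag{5.5}$$

Hence the matrix of Lemma 2.3 belongs to $\mathcal S_\infty(\kappa,\omega,\theta)$.

#### 5.2.3 The example needs many products with $A^\top$

Let $a^*$ be the state with $q$ pieces of size $2^{m-1}$ and no others. Define $y$ by

$$(y,g)=(L^{-1}g)(a^*)\quad\text{for all }g.$$

Then $(L^\top y,f)=f(a^*)$ for all $f$. So $L^\top y$ is supported on $a^*$, whose mass is $t_0$. Thus $L^\top y\in\mathcal K_1$.

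**Lemma 5.2** *For $t\le t_0$, we have $\operatorname{dist}(y,\mathcal K_t)\ge0.9\,\delta^{2q-2}\|y\|$.*

*Proof.* Consider the path from $a^*$ to $0$ that always moves from $a$ to $a^{(\ell(a))}$. It visits no state twice, since each move either lowers the mass or keeps the mass and raises $\#a$. The equation $Lf=g$ reads

$$f(a)-f(a^{(\ell(a))})=\mu^{-\ell(a)}g(a)\quad(a\ne0),\qquad f(0)=\mu^{-m}g(0).$$

Summing along the path gives $f(a^*)=\sum_{a\in\text{path}}\mu^{-\ell(a)}g(a)$. Hence, in the orthonormal basis of normalized indicator functions, $y$ has the coordinate $\mu^{-\ell(a)}/w(a)$ at each state of the path, and zero elsewhere. Its coordinate at the state $0$ is $c_0=\mu^{-m}\eta^m$.

For $1\le d\le m$, the path contains $q2^{d-1}$ states of level $m-d$, one for each piece of size $2^{m-d}$ that is broken or deleted.

Each such state has at most $q+d-1$ pieces. For $d=1$ this is clear. For $d\ge2$, there are at most $q-1$ pieces of size $2^{m-1}$, at most one of each intermediate size, and at most two of size $2^{m-d}$. The coordinate of $y$ at such a state is therefore

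$$c_0\mu^d\eta^{-d-\#a}\le c_0\eta^{4d+1-q}.$$

Using $q\le4^{q-1}$, we find

$$\frac{\|y\|^2}{c_0^2}\le1+q\eta^{2-2q}\sum_{d\ge1}2^{d-1}\eta^{8d}\le(1+2\eta^8)\left(\frac2\eta\right)^{2q-2}.$$

For $t\le t_0$, all functions in $\mathcal K_t$ vanish at the state $0$. So $\operatorname{dist}(y,\mathcal K_t)\ge c_0$. The lemma follows from $\eta/2\ge\delta^2$. $\square$

*Proof of the lower bound in Theorem 4.2.* By (5.5), $\|C^{-1}y\|^2\le2.5\,\|y\|^2/\delta$. For every $q\ge1$ and $t\le q2^{m-1}$, Lemmas 2.3 and 5.2 give

$$E_t(\mathcal S_\infty(\kappa,\omega,\theta))\ge0.9\,\delta^{2q-2}\sqrt{\frac\delta{\delta+2.5}}\ge\frac12\,\delta^{2q-2}\sin\theta.$$

Take $q=\max\{1,\lfloor\lambda/2\rfloor\}$, so that $q\ge\lambda/3$. If $\lambda=1$, then $\frac12\delta^{2q-2}=\frac12>\varepsilon$. If $\lambda\ge2$, then $\frac12\delta^{2q-2}\ge\delta^{\lambda-1}>\varepsilon$. Hence

$$t_*>q2^{m-1}\ge\frac\lambda3\,2^{\nu/12-2}=\frac\lambda{12}\,\kappa^{\gamma/12}.\qquad\square$$

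## 6 Concluding remark

For matrices that are definite in their range, the condition $A_{12}=0$ of [3, 9] limits every method that uses a dimension-independent number of products with $A$ alone. The cost of removing it is determined by Theorem 3.2 up to a factor of four in the error, and by Theorem 4.1 with the exact asymptotic rate. Theorem 4.2 shows that large null spaces raise this cost from a logarithm to a power of $\kappa$.

These are worst case statements, and for randomized methods we have not bounded the order of the hard matrices. The best constant in the exponent of Theorem 4.2, which lies between $1/12$ and $5$, remains open.
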